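# Honest inference on the number of unseen traits with an unknown partition of the subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trait allocation models with finitely many traits are used to estimate how many traits a sample has missed. These estimates rely on a parametric mixing distribution. Without one, exchangeable data admit no finite upper confidence limit. In this paper we show that latent groups of subjects remove this obstruction, even when the groups cannot be recovered consistently, and we determine when they do so. We construct an interval for the number of unseen traits whose coverage is guaranteed at every sample size, for every partition of the subjects and all mixing distributions. In the sparse regime, its length is of the order of the square root of the number of traits whenever two groups have different positive frequencies. This order is optimal even when all parameters are known. For groups of equal frequency there is a sharp threshold, which is also the threshold for finding any trace of the groups. Above it the same interval has optimal length, and below it every valid interval at a high enough confidence level is unbounded with probability close to one. For two groups with beta or gamma mixing we obtain the threshold in closed form.

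***Keywords:*** Capture–recapture, Kesten–Stigum threshold, partial exchangeability, species richness, trait allocation models.

## 1 Introduction

Feature and trait allocation models describe each subject through the set of traits it displays (Griffiths and Ghahramani, 2011; Campbell et al., 2018). When the total number of traits is finite, one can ask how many were missed by the whole sample. Ghilotti et al. (2025) study this question in a model where the subjects belong to groups, possibly unknown, and each trait has an independent rate in each group. They use it to estimate the number of meetings of a criminal organization that escaped surveillance. A related model for ecological data is given by Stolf et al. (2026). Ghilotti et al. take beta or gamma rates, and they warn that the accuracy of the estimate is hard to assess under misspecification.

There are strong reasons for this warning. In the exchangeable case the number of traits is not nonparametrically identified (Link, 2003), and confidence intervals are necessarily one-sided (Mao and Lindsay, 2007). Distribution-free theory has therefore concentrated on lower bounds (Chao, 1984), on the traits to be found in a further sample (Orlitsky et al., 2016; Eriksson, 2026), and on the largest unseen probability (Colombi et al., 2026). Capture–recapture methods restore identification by declaring that specified lists are independent, or that a specified interaction vanishes (Fienberg, 1972; Aleshin-Guendel et al., 2024; Das et al., 2024). Here the subjects play the role of lists, and we do not know which of them are independent, or whether any are. Clustering first does not settle the matter. When the numbers of traits and subjects are comparable, a positive fraction of the subjects display no trait and cannot be classified.

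This paper determines when the unseen traits can be counted with no knowledge of the partition or of the mixing distribution. The starting point is that any two subjects are either independent or exchangeable. This yields an exact estimating equation for *every* subset of the subjects, and from it a confidence set with finite-sample coverage (Theorem 1). The set has optimal length as soon as the subset is correlated with the true groups, however weakly (Theorem 2). Our main result, Theorem 3, gives one interval that has optimal length for all unbalanced partitions, and for balanced partitions down to a threshold below which no procedure succeeds. Theorem 4 locates the threshold.

The analysis of balanced partitions draws on the theory of sparse block models. Mossel et al. (2024) proved that detection and weak recovery have the same threshold in block models and in a class of planted factor graphs. We follow their strategy, in particular their truncation of the likelihood ratio by posterior overlaps. Fernandez et al. (2026) achieve weak recovery above the Kesten–Stigum bound in hypergraphs with finitely many edge sizes. Our traits have unbounded size and our procedure does not know the parameters, so we prove the statements we need. Those works do not consider the number of unseen traits.

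Section 2 sets out the model. Section 3 constructs the confidence sets, and Section 4 establishes the phase transition. Section 5 discusses limitations. The longer proofs are in the Supplementary Material.

## 2 Background on trait allocation models with unseen traits

Let $\boldsymbol C=\{C_1,\dots,C_d\}$ be a partition of the subjects $[n]=\{1,\dots,n\}$, with sizes $n_q$ and frequencies $\pi_q=n_q/n$. The model is

$$
N\sim\mathrm{Poisson}(\lambda),\qquad \theta_{jq}\overset{\rm ind}{\sim}H_q,\qquad \tilde A_{ij}\mid\theta\overset{\rm ind}{\sim}P(\cdot\,;\theta_{jq}),\qquad i\in C_q,\ j\le N. \tag{1}
$$

The kernel $P(\cdot\,;\theta)$ is Bernoulli with $\theta\in[0,1)$ or Poisson with $\theta\in[0,\infty)$. The laws $H_q$ are arbitrary, except that none is the point mass at zero. We observe the $K_n$ nonzero columns of $(\tilde A_{ij})$, and the target is $N'=N-K_n$. Ghilotti et al. (2025) take all $H_q$ equal to a parametric law and place a Pitman–Yor prior on $\boldsymbol C$.

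The *support* of a trait is the set of subjects displaying it. The numbers of traits with the various supports are independent Poisson variables, and $N'$ is independent of the data. Let $Y_i$ and $Y_{ij}=Y_{ji}$ count the traits with supports $\{i\}$ and $\{i,j\}$, and put

$$
u=\mathbb E N'>0,\qquad s_i=\mathbb E Y_i,\qquad m_{ij}=\mathbb E Y_{ij}.
$$

**Definition 1.** A possibly randomized interval $I$, computed from the data, is *honest at level $1-\delta$* if $\mathbb P(N'\in I)\ge1-\delta$ for all $\lambda$, all partitions $\boldsymbol C$ and all $H_1,\dots,H_d$.

An honest interval also has the stated coverage under any prior on these parameters.

To study lengths we let $n\to\infty$ with rates of order $1/n$, so that the seen and the unseen traits both form a positive fraction of the total. The *sparse regime* consists of three conditions.

- **(A1)** $\lambda=\lambda_n$ and $\lambda/n\to\alpha\in(0,\infty]$.
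- **(A2)** In every group, $\theta=\vartheta/n$ for Poisson counts and $\theta=1-e^{-\vartheta/n}$ for binary traits, with $\vartheta\sim G_n$. The laws $G_n$ converge weakly to a law $G$ that is not a point mass, and $\sup_n\int e^{t_0\vartheta}\,\mathrm dG_n<\infty$ for some $t_0>0$.
- **(A3)** The group sizes are given, and the subjects are assigned to the groups uniformly at random.

**Example 1** (Binary traits and Poisson counts). Binary traits with $\theta\sim\mathrm{Beta}(a,bn)$ satisfy (A2) with $G=\mathrm{Gamma}(a,b)$, where $b$ is the rate. So do Poisson counts with $\theta\sim\mathrm{Gamma}(a,bn)$.

## 3 Honest confidence sets with unknown groups

### 3.1 Identification

The law of a column is a product over the groups and is exchangeable within each of them. Hence, for distinct $i,j,k$,

$$
u\,m_{ij}=s_is_j\ \text{ if $i,j$ are in different groups},\qquad m_{ik}=m_{jk}\ \text{ if $i,j$ are in the same group}. \tag{2}
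$$

**Proposition 1** (Identification).

(i) *If the law of the data changes when subjects $i$ and $j$ are swapped, then $u=s_is_j/m_{ij}$. Thus every non-exchangeable law of the data determines $u$.*

(ii) *If $d=1$, every honest interval at level $1-\delta$ is bounded with probability at most $\delta$.*

*Proof.* In (i), the two subjects lie in different groups under every parameter that generates the given law, so (2) applies. For (ii), replace $(\lambda,H_1)$ by $(\lambda/t,\,(1-t)\delta_0+tH_1)$ and let $t\downarrow0$. The law of the data does not change, while $N'\to\infty$ in probability. Hence $1-\delta\le\mathbb P(N'\le\sup I)\to\mathbb P(\sup I=\infty)$. ∎

Part (ii) is the argument of Mao and Lindsay (2007). Part (i) does not yet give a method, because for finite $\alpha$ a given pair of subjects shares no trait with probability tending to one.

### 3.2 An estimating equation and finite-sample coverage

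For $J\subseteq[n]$, sum over distinct $i,k\in J$ and over $j\notin J$ to define

$$
U_J=\sum Y_{ij}\,(Y_{ik}-Y_{jk}),\qquad V_J=\sum Y_iY_j\,(Y_{ik}-Y_{jk}).
$$

By independence of the counts,

$$
\mathbb E(uU_J-V_J)=\sum(u\,m_{ij}-s_is_j)(m_{ik}-m_{jk})=0, \tag{3}
$$

because (2) makes one factor vanish in every term. We do not need to know which factor it is. The ratio $V_J/U_J$ is a Lincoln–Petersen estimator in which the third subject $k$ acts as an instrument and cancels the dependent pairs.

Put $W_i=3+\sum_{j\ne i}Y_{ij}$, $F=3+\sum_iY_i$, and

$$
w_U^2=\sum_i(8W_i^3+2W_i^2),\qquad w_V^2=F(F+1)\sum_i(Y_i+3)\,W_i\,(4W_i+2Y_i+7).
$$

In the manner of Anderson and Rubin (1949) and Fieller (1954), we invert (3) and set

$$
\mathcal U_J(t)=\{z\ge0:\ |zU_J-V_J|\le t\,(z\,w_U+w_V)\}.
$$

**Theorem 1** (Finite-sample coverage). *For every $n$, every parameter in (1), every $J\subseteq[n]$ and every $t>0$,*

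$$
\mathbb P\{u\in\mathcal U_J(t)\}\ge1-2/t.
$$

See Section S1.1 for the proof.

### 3.3 Length of the confidence set

We measure the association between $J$ and the true partition by

$$
\rho(J)=\min_{y\in\mathbb R}\ \frac1{n^2}\sum_{q}\big(|J\cap C_q|-y\,n_q\big)^2 .
$$

It vanishes exactly when $J$ takes the same fraction of every group. Suprema over the empty set are taken to be zero.

**Theorem 2** (Weak correlation suffices). *Assume (A1)–(A2) and fix $t,c>0$. Let $J^*$ be whichever of $J$ and $J^c$ has the larger $|U|$. Uniformly over all partitions and all sets $J$ with $\rho(J)\ge c$,*

$$
\sup\{|z-u|:z\in\mathcal U_J(t)\cap\mathcal U_{J^c}(t)\}=O_P(\sqrt\lambda),\qquad V_{J^*}/U_{J^*}-u=O_P(\sqrt\lambda).
$$

The proof is in Section S1.2. The order $\sqrt\lambda$ cannot be improved even if all parameters are known. Indeed, $N'$ is a Poisson$(u)$ variable independent of the data, with $u\asymp\lambda$. An interval of length at most $\ell$ therefore contains it with probability at most $(\ell+1)/\sqrt u$.

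## 4 A phase transition for the number of unseen traits

### 4.1 Learning the subset from the data

Send each observed trait to a *hold-out sample* with probability $\varepsilon$, and to a *training sample* otherwise. Given the partition, these are independent samples from (1) with intensities $\varepsilon\lambda$ and $(1-\varepsilon)\lambda$. A *pilot* is a choice of $\varepsilon$ together with a randomized rule that computes a fixed number of sets $J$ from the training sample. For each of them we compute $\mathcal U_J(t)$ on the hold-out sample. By Theorem 1, $\varepsilon^{-1}\mathcal U_J(t)$ contains $u$ with probability at least $1-2/t$.

**Remark 1.** Any clustering method can serve as a pilot. For example, one may run the Gibbs sampler of Ghilotti et al. (2025) on the training sample. Coverage is unaffected by a misspecified prior or by a chain that has not converged.

For the theory we use the following countable family. Each pilot returns the sets described and their complements.

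- **(P1)** Take $\varepsilon=1/2$. Let $Y_i'$ be the singleton counts in the training sample and $\bar Y'$ their average. Put each $i$ in $J$ independently with probability $Y_i'/(Y_i'+1+\bar Y')$.
- **(P2)** Fix a rational $\varepsilon\in(0,1)$, integers $d\ge2$ and $r_0\ge1$, and symmetric functions $\varphi_r:[d]^r\to\mathbb Q_{>0}$ for $r\le r_0$. Let $\Pi_n$ be the law on $[d]^n$ that picks a vector of label counts uniformly among those within $n^{3/4}$ of $n/d$, and then a uniform labeling with these counts. Draw $\tau$ with probability proportional to
$$
\Pi_n(\tau)\prod_{e:\,|e|\le r_0}\varphi_{|e|}(\tau_e), \tag{4}
$$
where $e$ runs over the supports of the training traits. Return the $d$ sets $\{i:\tau_i=q\}$.

Enumerate these pilots by $h=1,2,\dots$. If pilot $h$ returns $k_h$ sets, use $t_h=2^{h+2}k_h/\delta$. Let $\mathcal U$ be the intersection of all the sets $\varepsilon^{-1}\mathcal U_J(t_h)$ from the first $n$ pilots. Finally, let $I_n$ be the smallest interval that contains $z\pm\sqrt{2z/\delta}$ for all $z\in\mathcal U$. Its only inputs are $\delta$ and the supports of the observed traits.

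### 4.2 Main result

Call a sequence of partitions *unbalanced* if two of its groups have distinct positive limiting frequencies. The other groups are unrestricted, and their number may grow. Call it *balanced* if it has a fixed number $d\ge2$ of groups and $\pi_q=1/d+o(n^{-1/4})$ for all $q$.

For the balanced case, let $\vartheta_1,\dots,\vartheta_d$ be iid from $G$ with average $\bar\vartheta$, and define

$$
p_r=\frac{\mathbb E(e^{-\bar\vartheta}\bar\vartheta^r)}{r!},\qquad
\kappa_r=\frac{\mathbb E\{e^{-\bar\vartheta}\bar\vartheta^{r-2}(\vartheta_1-\bar\vartheta)^2\}}{(d-1)\,\mathbb E(e^{-\bar\vartheta}\bar\vartheta^r)},\qquad
\frac1{\alpha_{\rm KS}}=\sum_{r\ge2}r(r-1)\,p_r\kappa_r^2 .
$$

**Theorem 3** (Phase transition). *The interval $I_n$ is honest at level $1-\delta$ for every $n$. In the sparse regime the following hold.*

(i) *If the partitions are unbalanced, then for every $\alpha\in(0,\infty]$,*

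$$
\sup_{y\in I_n}|y-N'|=O_P(\sqrt\lambda). \tag{5}
$$

(ii) *If the partitions are balanced, there is a constant $\alpha_c\in(0,\alpha_{\rm KS}]$, depending only on $d$ and $G$, such that (5) holds for every $\alpha\in(\alpha_c,\infty]$. For $\alpha<\alpha_c$, every sequence of honest intervals $I_n'$ at level $1-\delta$ satisfies*

$$
\liminf_{n\to\infty}\mathbb P(I_n'\text{ is bounded})\le\sqrt\delta\,\Big(1-\frac{\alpha}{\alpha_{\rm KS}}\Big)^{-(d-1)^2/4}. \tag{6}
$$

The proof occupies Sections S2–S5. There is no range of $\alpha$ with an intermediate rate. Below $\alpha_c$ no upper bound on $N'$ can be given reliably, and above $\alpha_c$ the rate is the same as if all parameters were known. By Lemmas S2 and S3, $\alpha_c$ is also the threshold for computing a labeling correlated with the true one.

**Remark 2** (Latent class models). Suppose the subjects are allocated independently according to a sequence of weights, at least two of which are positive. Given the group sizes, (A3) holds. If the positive weights are not all equal, the sizes are almost surely unbalanced. This includes Dirichlet and Pitman–Yor weights. Otherwise the sizes are almost surely balanced, by the law of the iterated logarithm. Theorem 3 therefore covers all such weights, except for the single value $\alpha=\alpha_c$ in the balanced case.

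### 4.3 Location of the threshold

**Theorem 4** (The threshold). *For all $d\ge2$ and $G$, we have $1/\mathbb E\bar\vartheta^2\le\alpha_c\le\alpha_{\rm KS}$. If $d=2$ and $G=\mathrm{Gamma}(a,b)$, then for all $a,b>0$,*

$$
\alpha_c=\alpha_{\rm KS}=\frac{2(2a+1)\,b^2}{a},
$$

*and (6) holds with $\limsup$ in place of $\liminf$.*

The equality is not automatic. With two communities, the Kesten–Stigum bound can fail to be sharp once hyperedges have seven vertices (Gu and Pandey, 2024), and our traits have unbounded size. The proof rests on a variance inequality for log-concave tilts of the beta law (Lemma S7).

**Example 2** (Binary traits and Poisson counts, cont'd). Think of the traits as meetings. The expected number of encounters of one subject with the others, counted with multiplicity, tends to $\alpha\,\mathbb E\bar\vartheta^2$. For two equal groups, the unseen meetings can be counted if this number exceeds $(2a+1)^2$, and cannot if it is smaller. At half the threshold, every honest 95% interval is unbounded with asymptotic probability at least $0.73$.

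## 5 Discussion

In the model of Ghilotti et al. (2025), the group structure carries information on the number of unseen traits that does not come from the parametric form of the mixing law. This information is fully usable, in terms of rates, as soon as any trace of the groups can be found.

Some limitations remain. First, independence of the rates across groups is an identifying assumption. Traits that are hidden from all groups at once violate it, and no method can detect them. Second, the constants in $I_n$ are conservative, and small samples call for sharper variance bounds. Third, the sets $\mathcal U_J$ and pilot (P1) are computable in polynomial time, but we make no such claim for (P2). Above $\alpha_{\rm KS}$, the spectral method of Fernandez et al. (2026) is a natural substitute. Finally, we do not treat $\alpha=\alpha_c$, and for general $d$ and $G$ we characterize $\alpha_c$ without giving a closed form.

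---

# Supplementary Material

## Organization of the Supplementary Material

Section S1 proves Theorems 1 and 2. Section S2 treats unbalanced partitions. Section S3 defines $\alpha_c$ and studies the two sides of it, and Section S4 locates it. Section S5 assembles the proofs of Theorems 3 and 4. Constants $c,C>0$ do not depend on $n$.

## S1 Proofs of Section 3

### S1.1 Proof of Theorem 1

**Lemma S1.** *Let $v=\sum_hc_hM_h$, where $c_h\ge0$ and each $M_h$ is a monomial of degree at most five in the means of some Poisson variables, which may be dependent. Form $\hat M_h$ and $\hat v$ by replacing each mean with the corresponding variable plus three. Then $\mathbb E(v/\hat v)\le1$.*

*Proof.* For $X\sim\mathrm{Poisson}(\mu)$,

$$
\mathbb E\Big(\frac{\mu}{X+3}\Big)^5\le\mathbb E\frac{\mu^5}{(X+1)\cdots(X+5)}=\mathbb P(X\ge5)\le1 .
$$

Hölder's inequality then gives $\mathbb E(M_h/\hat M_h)\le1$. By Cauchy–Schwarz, $v^2/\hat v\le\sum_hc_hM_h^2/\hat M_h$, and the right side has expectation at most $v$. ∎

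Let $f=\mathbb 1_J$ and $c_{ijk}=(f_i-f_j)f_k\in[-1,1]$. Writing $\sum^*$ for the sum over all ordered triples of distinct subjects,

$$
U_J=\sum\nolimits^*c_{ijk}Y_{ij}Y_{ik},\qquad V_J=\sum\nolimits^*c_{ijk}Y_iY_jY_{ik}. \tag{S1}
$$

A multilinear polynomial $g$ in independent Poisson variables with means $\mu_a$ has variance $\sum_{S\ne\emptyset}\{\partial_Sg(\mu)\}^2\prod_{a\in S}\mu_a$. Put $m_i=\sum_{j\ne i}m_{ij}$ and $s_+=\sum_is_i$.

The derivative of $U_J$ in $Y_{ij}$ is at most $2(m_i+m_j)$ in absolute value. The derivative in $Y_{ij},Y_{ik}$ is at most $2$, and all others vanish. Hence

$$
\operatorname{Var}U_J\le v_U:=\sum_i(8m_i^3+2m_i^2).
$$

The nonzero derivatives of $V_J$ are bounded as follows. The first row uses $(\sum_ls_lm_l)^2\le s_+\sum_ls_lm_l^2$.

| Variables | Bound on the derivative | Contribution to the variance |
|---|---|---|
| $Y_i$ | $s_+m_i+\sum_ls_lm_l$ | $4s_+^2\sum s_im_i^2$ |
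| $Y_{ik}$ | $s_+(s_i+s_k)$ | $2s_+^2\sum s_i^2m_i$ |
| $Y_i,Y_j$ | $m_i+m_j$ | $2s_+\sum s_im_i^2$ |
| $Y_j,Y_{ik}$ with $j\ne i,k$ | $s_i+s_k$ | $2s_+\sum s_i^2m_i$ |
| $Y_i,Y_{ik}$ | $s_+$ | $s_+^2\sum s_im_i$ |
| $Y_i,Y_j,Y_{ik}$ | $1$ | $s_+\sum s_im_i$ |

Summing the last column,

$$
\operatorname{Var}V_J\le v_V:=s_+(s_++1)\sum_is_im_i(4m_i+2s_i+1).
$$

The quantities $w_U^2$ and $w_V^2$ arise from $v_U$ and $v_V$ as in Lemma S1. By Cauchy–Schwarz,

$$
\mathbb E\big(|U_J-\mathbb EU_J|/w_U\big)\le\{v_U\,\mathbb E(w_U^{-2})\}^{1/2}\le1,
$$

and likewise for $V_J$. With probability at least $1-2/t$ we therefore have both $|U_J-\mathbb EU_J|\le tw_U$ and $|V_J-\mathbb EV_J|\le tw_V$. On this event (3) gives $u\in\mathcal U_J(t)$. ∎

### S1.2 Proof of Theorem 2

Write $\alpha_n=\lambda/n$, which is bounded away from zero. By Jensen's inequality, $u=\lambda\prod_q\mathbb Ee^{-\pi_q\vartheta}\ge\lambda e^{-\mathbb E\vartheta}$, so $u\asymp\lambda$.

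Let $\mu_n(\pi)$ and $v_n(\pi)$ be the mean and variance of $n(e^{\vartheta/n}-1)$ under $G_n$ tilted by $e^{-\pi\vartheta}$. For $i\in C_q$ and $k\ne i$,

$$
s_i=\frac un\,\mu_n(\pi_q),\qquad m_{ik}=\frac{s_is_k}{u}+\frac u{n^2}\,v_n(\pi_q)\,\mathbb 1\{k\in C_q\}. \tag{S2}
$$

By (A2), $\mu_n$ and $v_n$ converge uniformly on $[0,1]$ to the mean and variance of the tilted $G$, which are continuous and positive. Thus $s_i\asymp\alpha_n$ and $m_{ik}=O(\alpha_n/n)$, uniformly over partitions. It follows that

$$
w_U,\ |U_J-\mathbb EU_J|=O_P\big(\sqrt{n\alpha_n^3}\big),\qquad w_V,\ |V_J-\mathbb EV_J|=O_P\big(\lambda\sqrt{n\alpha_n^3}\big). \tag{S3}
$$

Let $\bar f=\sum_is_if_i/s_+\in[0,1]$ and $\tilde f=f-\bar f$. By (S1),

$$
(1-\bar f)\,\mathbb EV_J+\bar f\,\mathbb EV_{J^c}=\sum\nolimits^*s_is_jm_{ik}(\tilde f_i-\tilde f_j)\tilde f_k .
$$

Define $m_{ii}$ by (S2) and extend the sum to all triples. This adds at most $3n^2$ terms, each $O(\alpha_n^3/n)$. Since $\sum_is_i\tilde f_i=0$, the extended sum equals

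$$
\frac{s_+u^2}{n^3}\sum_q\mu_n(\pi_q)\,v_n(\pi_q)\big(|J\cap C_q|-\bar fn_q\big)^2\ \ge\ c\,n^2\alpha_n^3\,\rho(J).
$$

Dividing by $u$ and using (3), we get $\max(\mathbb EU_J,\mathbb EU_{J^c})\ge c'n\alpha_n^2$ for large $n$. Since $n\alpha_n^2/\sqrt{n\alpha_n^3}=\sqrt\lambda$, (S3) gives $|U_{J^*}|\ge c'n\alpha_n^2/2$ with probability tending to one.

By (3) and (S3), $|uU_{J^*}-V_{J^*}|/|U_{J^*}|=O_P(\sqrt\lambda)$, which is the second claim. For $z\in\mathcal U_{J^*}(t)$, the triangle inequality gives

$$
|z-u|\,\big(|U_{J^*}|-tw_U\big)\le t(uw_U+w_V)+|uU_{J^*}-V_{J^*}|,
$$

and the first claim follows from (S3). ∎

## S2 Unbalanced partitions

**Proposition S1.** *For unbalanced partitions, there is $c>0$ such that the set $J$ of pilot (P1) satisfies $\rho(J)\ge c$ with probability tending to one.*

*Proof.* Number the groups so that $\lim\pi_1>\lim\pi_2>0$, and let $\nu_q=\mathbb EY_i'$ for $i\in C_q$. The mean of $G$ tilted by $e^{-\pi\vartheta}$ is strictly decreasing in $\pi$. So (S2) gives $\nu_2-\nu_1\ge c\alpha_n$ and $\nu_2\le C\alpha_n$.

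Put $\beta=1+\mathbb E\bar Y'\asymp\alpha_n$ and $g(\nu)=\mathbb E\{X/(X+\beta)\}$, where $X\sim\mathrm{Poisson}(\nu)$. Since $(1+\bar Y')/\beta\to1$ in probability, Chebyshev's inequality gives $|J\cap C_q|/n_q=g(\nu_q)+o_P(1)$ for $q=1,2$. By Jensen's inequality,

$$
g'(\nu)=\mathbb E\frac{\beta}{(X+\beta)(X+1+\beta)}\ge\frac{\beta}{(\nu+1+\beta)^2}\ge\frac c{\alpha_n}\qquad(\nu\le C\alpha_n).
$$

The two fractions therefore differ by at least a constant. Both groups have positive limiting frequency, so $\rho(J)$ is bounded below. ∎

## S3 Distribution theory for balanced partitions

### S3.1 The likelihood ratio

In Sections S3 and S4 we work with Poisson counts. Under (A2), the binary data are their presence indicators. Let $\sigma\in[d]^n$ be the true labeling, and take $n$ so large that $\pi_q\ge1/(2d)$.

Represent a trait with total count $r\ge1$ by the tuple $e\in[n]^r$ that lists its subjects, with multiplicity, in random order. Write $|e|=r$. For $\vartheta_1,\dots,\vartheta_d$ iid from $G_n$, put

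$$
\bar\vartheta_n=\sum_q\pi_q\vartheta_q,\qquad x_q=\frac{\vartheta_q}{\bar\vartheta_n}-1,\qquad p_{r,n}=\frac{\mathbb E(e^{-\bar\vartheta_n}\bar\vartheta_n^r)}{r!}.
$$

Let $\mathbb E_{r,n}$ denote expectation after tilting by $e^{-\bar\vartheta_n}\bar\vartheta_n^r$, and define

$$
\psi_{r,n}(q_1,\dots,q_r)=\mathbb E_{r,n}\prod_{l=1}^r(1+x_{q_l}).
$$

Given $\sigma$, the tuples form a Poisson process with intensity $\lambda p_{r,n}n^{-r}\psi_{r,n}(\sigma_e)$ at $e\in[n]^r$. We have $0<\psi_{r,n}\le(2d)^r$. Since $\sum_q\pi_qx_q=0$, the average of $\psi_{r,n}(\sigma_e)$ over $e\in[n]^r$ is one.

Let $\mathbb Q$ be the law of the one-group model with rate $\bar\vartheta_n/n$. Its intensity is $\lambda p_{r,n}n^{-r}$. The likelihood ratio of the model with labeling $\sigma$ against $\mathbb Q$ is therefore

$$
L_\sigma=\prod_e\psi_{|e|,n}(\sigma_e).
$$

The law $\mathbb P$ of the data under (A3) has likelihood ratio $L$, the average of $L_\sigma$ over the labelings with the given sizes. Define

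$$
\mathcal D_n(\lambda)=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\mathbb E\log L,\qquad
\alpha_c=\inf\Big\{\alpha>0:\liminf_n\mathcal D_n(\alpha n)/n>0\Big\}.
$$

By thinning, $\mathcal D_n$ is nondecreasing in $\lambda$.

By (A2), $\sup_n\sum_rp_{r,n}e^{cr}<\infty$ for some $c>0$. Also $p_{r,n}\to p_r$, and $\psi_{r,n}$ converges to a limit $\psi_r$. The limit is symmetric in the labels, so $\mathbb E_{r,n}x\to0$ and, for $r\ge2$,

$$
\mathbb E_{r,n}(xx^\top)\to\kappa_r(dI-\mathbf 1\mathbf 1^\top),\qquad \psi_2(q,q')-1=\kappa_2\,(d\,\mathbb 1\{q=q'\}-1). \tag{S4}
$$

Here $0<\kappa_r\le1$, and positivity holds because $G$ is not a point mass.

For labelings $\sigma,\tau$ with label frequencies $\pi,\pi'$, let $\Delta=\Delta(\sigma,\tau)$ be the matrix with entries

$$
\Delta_{qq'}=n^{-1}\#\{i:\sigma_i=q,\ \tau_i=q'\}-\pi_q\pi'_{q'},
$$

and let $|\Delta|$ be its Frobenius norm. Its rows and columns sum to zero. Since $\pi_q\to1/d$, we have, uniformly in $\tau$,

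$$
\frac1{n^2}\sum_{i,k}\mathbb 1\{\tau_i=\tau_k\}\big(d\,\mathbb 1\{\sigma_i=\sigma_k\}-1\big)=d|\Delta|^2+o(1), \tag{S5}
$$

$$
\sum_q\rho(\{i:\tau_i=q\})=|\Delta|^2+o(1). \tag{S6}
$$

### S3.2 Recovery and divergence

The first lemma checks a labeling on fresh traits, a form of cross-validation used by Hopkins and Steurer (2017).

**Lemma S2.** *Let $\lambda<\lambda'$, and let $\mathcal R\subseteq[n]$ be a random set independent of everything else. Let $\tau\in[d]^n$ be a randomized function of a sample with intensity $\lambda$ and of $(\mathcal R,\sigma_{\mathcal R})$. Then, with $c_0=p_2d^2\kappa_2^2/4$,*

$$
\mathcal D_n(\lambda')+\mathbb E|\mathcal R|\log d\ \ge\ (\lambda'-\lambda)\big\{c_0\,(\mathbb E|\Delta(\sigma,\tau)|^2)^2-o(1)\big\}.
$$

*Proof.* Let $\tilde{\mathbb P}$ be the joint law of a sample with intensity $\lambda'$ and of $(\mathcal R,\sigma_{\mathcal R})$. Under $\tilde{\mathbb Q}$, let the sample have law $\mathbb Q$ and be independent of $(\mathcal R,\sigma_{\mathcal R})$. Then $\mathrm{KL}(\tilde{\mathbb P}\|\tilde{\mathbb Q})$ equals $\mathcal D_n(\lambda')$ plus the mutual information between the sample and $\sigma_{\mathcal R}$ given $\mathcal R$. The latter is at most $\mathbb E|\mathcal R|\log d$.

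Split the sample by thinning into parts with intensities $\lambda$ and $\lambda'-\lambda$. Compute $\tau$ from the first part and put $\Gamma_{ik}=\mathbb 1\{\tau_i=\tau_k\}$. For $|t|\le1$ let

$$
T=t\sum_{(i,k)}\Gamma_{ik}-\frac{(\lambda'-\lambda)p_{2,n}}{n^2}\sum_{i,k\in[n]}(e^{t\Gamma_{ik}}-1),
$$

where the first sum runs over the tuples of length two in the second part. Then $\mathbb E_{\tilde{\mathbb Q}}e^T=1$. The Donsker–Varadhan inequality and the bound $e^y-1\le y+y^2$ for $|y|\le1$ give

$$
\mathrm{KL}(\tilde{\mathbb P}\|\tilde{\mathbb Q})\ge\mathbb E_{\tilde{\mathbb P}}T\ge(\lambda'-\lambda)\,p_{2,n}(tg-t^2),\qquad g=\frac1{n^2}\,\mathbb E\sum_{i,k}\Gamma_{ik}\{\psi_{2,n}(\sigma_i,\sigma_k)-1\}.
$$

We have $|g|\le1$, and $g=d\kappa_2\mathbb E|\Delta|^2+o(1)$ by (S4) and (S5). Take $t=g/2$. ∎

**Lemma S3.** *Let $\lambda/n\to\alpha\in(\alpha_c,\infty]$. There exist $\eta>0$ and a choice of $r_0$ and $(\varphi_r)$ in (P2) such that a labeling $\tau$ drawn from (4), using a sample with intensity $\lambda$, satisfies $\mathbb P\{|\Delta(\sigma,\tau)|>\eta\}\to1$. Moreover, $\alpha_c$ depends only on $d$ and $G$.*

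*Proof.* There is $c_1>0$ with $\mathcal D_n(\lambda)\ge6c_1\lambda$ for large $n$. For finite $\alpha$ this follows from the definition of $\alpha_c$ and monotonicity. For $\alpha=\infty$, use $L\ge d^{-n}L_\sigma$ and

$$
\mathbb E\log L_\sigma=\lambda\sum_rp_{r,n}\,n^{-r}\sum_{e\in[n]^r}(\psi_{r,n}\log\psi_{r,n})(\sigma_e).
$$

Each term of the outer sum is nonnegative, and the term $r=2$ is bounded away from zero by (S4).

Choose $r_0$ so that $\log(2d)\sum_{r>r_0}rp_{r,n}\le c_1$ for all large $n$. Choose symmetric rational $\varphi_r$ with $\psi_r<\varphi_r<\psi_r+c_1$. For now, let $e$ in (4) run over the tuples instead of the supports, and let $Z$ be the sum of the weights (4) over $\tau$.

*Lower bound on the total weight.* For large $n$, the true sizes are allowed by $\Pi_n$ and $\psi_{r,n}\le\varphi_r$ for $r\le r_0$. Hence

$$
Z\ge(n+1)^{-d}\,L\prod_{e:\,|e|>r_0}(2d)^{-|e|},\qquad\text{so}\qquad\mathbb E\log Z\ge5c_1\lambda-O(\log n).
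$$

By symmetry, the law of $Z$ given $\sigma$ does not depend on $\sigma$. Adding one tuple changes $\log Z$ by at most a constant. The Poincaré inequality for a Poisson process $X$ with intensity $\nu$ states that $\operatorname{Var}\Phi(X)\le\sum_e\nu(e)\,\mathbb E\{\Phi(X+\delta_e)-\Phi(X)\}^2$ (Last and Penrose, 2017, Chapter 18). It gives $\operatorname{Var}\log Z=O(\lambda)$. Thus $Z\ge e^{4c_1\lambda}$ with probability tending to one.

*Upper bound on the weight of uncorrelated labelings.* For fixed $\tau$,

$$
\mathbb E\Big\{\prod_{|e|\le r_0}\varphi_{|e|}(\tau_e)\,\Big|\,\sigma\Big\}=\exp\Big[\lambda\sum_{r\le r_0}p_{r,n}\Big\{n^{-r}\sum_{e\in[n]^r}\psi_{r,n}(\sigma_e)\varphi_r(\tau_e)-1\Big\}\Big].
$$

The inner average equals $\sum_{q,q'\in[d]^r}\psi_{r,n}(q)\varphi_r(q')\prod_l(\pi_{q_l}\pi'_{q_l'}+\Delta_{q_lq_l'})$. On the support of $\Pi_n$ this is at most $1+c_1+C|\Delta|+o(1)$. For small $\eta$, the labelings with $|\Delta|\le\eta$ therefore have expected total weight at most $e^{2c_1\lambda}$. By Markov's inequality and the lower bound on $Z$, with probability tending to one,

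$$
\text{the labelings with }|\Delta(\sigma,\tau)|\le\eta\text{ have probability at most }e^{-c_1\lambda}\text{ under (4)}. \tag{S7}
$$

*Stability.* Changing $o_P(\lambda)$ traits multiplies each weight by $e^{o_P(\lambda)}$, uniformly in $\tau$. So (S7) survives such a change, with $c_1/2$ in place of $c_1$. The expected number of tuples with a repeated subject is $O(\lambda/n)$. We may therefore replace tuples by supports, which proves the first claim.

Now take a second balanced sequence with the same $d$ and $G$, and a finite $\alpha>\alpha_c$. Couple the two models at $\lambda=\alpha n$ so that $N$ is the same, the labelings differ at $o(n)$ subjects, and the rates satisfy $\mathbb E|\vartheta-\vartheta'|\to0$. The samples can then be coupled to differ in $o_P(n)$ traits. Hence (S7) holds for the second sequence with $\eta/2$ and $c_1/2$. By Lemma S2 with $\mathcal R=\emptyset$, its threshold is at most $\alpha$. Exchanging the two sequences shows that the thresholds are equal. ∎

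### S3.3 Closeness to the exchangeable model

The truncation in the next proof follows Mossel et al. (2024).

**Lemma S4.** *Let $\lambda/n\to\alpha$ with $\gamma=\alpha/\alpha_{\rm KS}<1$. Suppose that $\mathbb E|\Delta(\sigma,\tau)|^2\to0$ along a subsequence, where $\tau$ is a draw from the posterior of $\sigma$. If $\mathbb Q(E_n)\le\delta$, then along that subsequence*

$$
\limsup\mathbb P(E_n)\le\sqrt\delta\,(1-\gamma)^{-(d-1)^2/4}.
$$

*Proof.* Let $Z_\eta$ be the average of $L_\sigma L_\tau\mathbb 1\{|\Delta(\sigma,\tau)|\le\eta\}$ over pairs of labelings with the true sizes. Then $Z_\eta/L^2$ is the probability that two independent posterior draws have $|\Delta|\le\eta$. It tends to one in $\mathbb P$-probability by hypothesis. Therefore

$$
\mathbb P(E_n)=\mathbb E_{\mathbb Q}\big(\mathbb 1_{E_n}\sqrt{Z_\eta}\big)+o(1)\le\sqrt{\delta\,\mathbb E_{\mathbb Q}Z_\eta}+o(1). \tag{S8}
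$$

Let $x,x'$ be independent copies under $\mathbb E_{r,n}$. Since $n^{-1}\sum_i(1+x_{\sigma_i})(1+x'_{\tau_i})=1+x^\top\Delta x'$,

$$
\log\mathbb E_{\mathbb Q}(L_\sigma L_\tau)=\lambda\sum_{r\ge1}p_{r,n}\,\mathbb E_{r,n}\big\{(1+x^\top\Delta x')^r-1\big\}.
$$

We expand the right side for $|\Delta|\le\eta$, writing $\Omega=d\sqrt n\,\Delta$.

*Linear term.* It is at most $\lambda|\Delta|\sum_rrp_{r,n}|\mathbb E_{r,n}x|^2$. Put $\epsilon_n=\max_q|\pi_q-1/d|$. Let $\vartheta^\circ$ be the unweighted mean of the $\vartheta_q$, and let $x_q^\circ=\vartheta_q/\vartheta^\circ-1$. Then $x=x^\circ+O(\epsilon_n)$, and

$$
\omega:=\frac{e^{-\vartheta^\circ}(\vartheta^\circ)^r}{e^{-\bar\vartheta_n}\bar\vartheta_n^r}=\exp\{O(\epsilon_n(r+\bar\vartheta_n))\}.
$$

By symmetry, $\mathbb E_{r,n}(x^\circ\omega)=0$. Since $x^\circ$ is bounded,

$$
|\mathbb E_{r,n}x|\le C\epsilon_n\,\mathbb E_{r,n}\big\{(1+r+\bar\vartheta_n)e^{C\epsilon_n(r+\bar\vartheta_n)}\big\}.
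$$

Jensen's inequality and (A2) give $\sum_rrp_{r,n}|\mathbb E_{r,n}x|^2=O(\epsilon_n^2)=o(n^{-1/2})$. The linear term is thus $o(1)|\Omega|$.

*Higher terms.* By (S4) and the zero row and column sums of $\Delta$, the quadratic term is $\{\gamma/2+o(1)\}|\Omega|^2$. For small $\eta$, the remainder is at most $\lambda\sum_rp_{r,n}(Cr|\Delta|)^3e^{Cr\eta}\le C'\eta|\Omega|^2$.

*Law of the overlap.* For independent uniform $\sigma,\tau$, the counts $n_{qq'}=n(\pi_q\pi_{q'}+\Delta_{qq'})$ have probability proportional to $1/\prod n_{qq'}!$. By Stirling's formula, on $|\Delta|\le\eta$ this probability equals

$$
c_n\exp\big[-\{\tfrac12+O(\eta)+o(1)\}|\Omega|^2+O(\eta)+o(1)\big],
$$

where $c_n$ does not depend on $\Delta$. The matrix $\Omega$ ranges over a translated lattice of mesh $O(n^{-1/2})$ in a space of dimension $(d-1)^2$.

Dividing by the probability of $\{|\Delta|\le\eta\}$ bounds $\mathbb E_{\mathbb Q}Z_\eta$ by a ratio of two Gaussian Riemann sums. Hence

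$$
\limsup\mathbb E_{\mathbb Q}Z_\eta\le(1-\gamma)^{-(d-1)^2/2}+O(\eta).
$$

Insert this in (S8) and let $\eta\downarrow0$. ∎

## S4 Location of the threshold

Let $\lambda/n\to\alpha<\infty$, and consider the following random tree. The root $o$ has a uniform label. For each $r$, every subject has a Poisson$(\alpha rp_r)$ number of new traits of size $r$, each containing $r-1$ new subjects. The labels in such a trait have law $d^{-r}\psi_r$, conditioned on the label of the parent. This law has uniform marginals, and the shape of the tree is independent of the root label.

For fixed $\ell$, the labeled depth-$\ell$ neighborhood of subject 1 converges in total variation to the tree cut at depth $\ell$. To see this, explore it one subject $i$ at a time. The traits containing $i$ have total intensity at most $\alpha\mathbb E\vartheta+o(1)$. Those consisting of $i$ and $r-1$ distinct unexplored subjects with labels $q_2,\dots,q_r$ have limiting intensity $\alpha rp_rd^{1-r}\psi_r(\sigma_i,q_2,\dots,q_r)$. These limits sum to $\alpha\mathbb E\vartheta$, so all other traits containing $i$ have vanishing intensity.

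### S4.1 The upper bound

We combine the second moment computation of Kesten and Stigum (1966) with a small fraction of revealed labels, as studied by Kanade et al. (2016).

**Lemma S5.** $\alpha_c\le\alpha_{\rm KS}$.

*Proof.* Let $\gamma=\alpha/\alpha_{\rm KS}>1$, and reveal each label independently with probability $\epsilon$. Fix $\chi:[d]\to\mathbb R$ with mean zero and variance one under the uniform law. By (S4), a child $v$ of $o$ in a trait of size $r$ satisfies $\mathbb E\{\chi(\sigma_v)\mid\sigma_o\}=\kappa_r\chi(\sigma_o)$. Define

$$
M_\ell=\frac1{\epsilon\gamma^\ell}\sum_v\chi(\sigma_v)\prod_e\kappa_{|e|},
$$

where $v$ runs over the revealed subjects at depth $\ell$ and $e$ over the traits on the path from $o$ to $v$. By induction, $\mathbb E(M_\ell\mid\sigma_o)=\chi(\sigma_o)$.

Let $z_\ell=\mathbb EM_\ell^2$, so that $z_0=1/\epsilon$. Given $\sigma_o$, the variable $M_{\ell+1}$ is a compound Poisson sum. Hence

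$$
z_{\ell+1}=1+\gamma^{-2}\sum_{r\ge2}\alpha rp_r\kappa_r^2\big\{(r-1)z_\ell+(r-1)(r-2)\kappa_r\big\}\le C+z_\ell/\gamma .
$$

There is thus a constant $z_*$, independent of $\epsilon$, with $z_\ell\le z_*$ for large $\ell$. Fix such an $\ell$.

Let $(\hat p_q)$ be the posterior of $\sigma_o$ given the tree and the revealed labels up to depth $\ell$. By Cauchy–Schwarz,

$$
1=\big[\mathbb E\{\chi(\sigma_o)M_\ell\}\big]^2\le z_*\,d\,\mathbb E\sum_q(\hat p_q-1/d)^2 .
$$

In the finite model, draw each $\tau_i$ from this posterior evaluated on the neighborhood of $i$, and arbitrarily if the neighborhood is not a tree. Then

$$
\mathbb E\operatorname{tr}\Delta=\mathbb P(\tau_1=\sigma_1)-1/d+o(1)\to\mathbb E\sum_q(\hat p_q-1/d)^2\ge1/(dz_*).
$$

Since $|\Delta|^2\ge(\operatorname{tr}\Delta)^2/d$, Lemma S2 gives, for every $\alpha'>\alpha$,

$$
\liminf_n\mathcal D_n(\alpha'n)/n\ge c(\alpha'-\alpha)-\epsilon\log d,
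$$

with $c$ independent of $\epsilon$. Let $\epsilon\downarrow0$. ∎

### S4.2 The lower bound

Say that the tree is *non-reconstructible* if the posterior of $\sigma_o$, given the tree and all labels at depth $\ell$, converges in probability to the uniform law as $\ell\to\infty$. The next reduction is modeled on Mossel et al. (2015).

**Lemma S6.** *If the tree is non-reconstructible at $\alpha$, then $\mathbb E|\Delta(\sigma,\tau)|^2\to0$ for every $\tau$ computed from the data. In particular $\alpha\le\alpha_c$.*

*Proof.* Let $B$ be the set of subjects at distance less than $\ell$ from subject 1. Let $B_0$ be the set of subjects other than 1 and 2 that display no trait. Reveal all labels outside $B\cup B_0$.

Given these labels and the data, the law of $\sigma_B$ is proportional to the product of $\psi_{|e|,n}(\sigma_e)$ over the traits meeting $B$, times the number of labelings of $B_0$ compatible with the group sizes. This number is a multinomial coefficient.

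A given subject displays no trait with probability tending to $e^{-\alpha\mathbb E\vartheta}$. These events are asymptotically pairwise independent, because the traits containing two given subjects have intensity $O(1/n)$. So each label occurs $ne^{-\alpha\mathbb E\vartheta}/d+o_P(n)$ times in $B_0$. Since $|B|=O_P(1)$, the multinomial coefficient is constant in $\sigma_B$ up to a factor $1+o_P(1)$. The conditional law of $\sigma_1$ is therefore within $o_P(1)$ of the tree posterior given the labels at depth $\ell$.

The label of subject 2 is revealed with probability tending to one. Letting $n\to\infty$ and then $\ell\to\infty$, we obtain

$$
\mathbb E\,\big|\mathbb P(\sigma_1=\sigma_2\mid\text{data})-1/d\big|\to0.
$$

By symmetry the same holds for every pair, and (S5) gives the first claim. The second follows from Lemma S3. ∎

### S4.3 Two groups with gamma mixing

**Lemma S7.** *Let $a>0$, and let $\zeta$ have a density on $(-1,1)$ proportional to $(1-\zeta^2)^{a-1}$ times a positive log-concave function. Then*

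$$
(2a+1)\operatorname{Var}\zeta\le1-(\mathbb E\zeta)^2.
$$

*Proof.* Let $f$ be the density and $\bar\zeta$ its mean. Choose $h$ so that the density $f_h\propto(1-\zeta^2)^{a-1}e^{h\zeta}$ has the same mean. The ratio $f/f_h$ is log-concave, so $\{f\ge f_h\}$ is an interval, with endpoints $\zeta_1\le\zeta_2$ say. Thus $(\zeta-\zeta_1)(\zeta-\zeta_2)(f-f_h)\le0$ everywhere. Integrating shows that $f$ has variance at most that of $f_h$. This is the crossing argument of Karlin and Novikoff (1963).

It remains to treat $f_h$. The derivative of $(\zeta-\bar\zeta)(1-\zeta^2)^ae^{h\zeta}$ integrates to zero over $(-1,1)$. Under $f_h$ this reads

$$
1-\bar\zeta^2-(2a+1)\operatorname{Var}\zeta=h\operatorname{Cov}(\zeta,\zeta^2)=\operatorname{Cov}\{h|\zeta|\tanh(h|\zeta|),\ \zeta^2\},
$$

where the last step conditions on $|\zeta|$. Both arguments of the last covariance are nondecreasing in $|\zeta|$, so it is nonnegative. ∎

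The last lemma bounds the mean square of the posterior mean recursively, in the spirit of Evans et al. (2000) and Gu and Polyanskiy (2023).

**Lemma S8.** *Let $d=2$ and $G=\mathrm{Gamma}(a,b)$. Then $\alpha_{\rm KS}=2(2a+1)b^2/a$, and the tree is non-reconstructible for $\alpha<\alpha_{\rm KS}$.*

*Proof.* Code the labels as $\pm1$. The variable $\zeta=(\vartheta_1-\vartheta_2)/(\vartheta_1+\vartheta_2)$ is independent of $\bar\vartheta$ and has density proportional to $(1-\zeta^2)^{a-1}$. So under $2^{-r}\psi_r$, for any $r$, the labels are iid with mean $\zeta$ given $\zeta$. Hence $\kappa_r=\kappa:=\mathbb E\zeta^2=1/(2a+1)$. Together with $\sum_rr(r-1)p_r=\mathbb E\bar\vartheta^2=a(2a+1)/(2b^2)$, this gives $\alpha_{\rm KS}$.

We use the following bound twice. Let $\xi\in[-1,1]$ have mean zero. Given $\xi$, let $y_1,\dots,y_k$ be independent signs with means $c_l\xi$, where $c_l\in[0,1]$. Put $\mu_l=\mathbb E(\xi\mid y_1,\dots,y_l)$, and suppose that $\operatorname{Var}(\xi\mid y_1,\dots,y_l)\le K(1-\mu_l^2)$ for all $l\ge0$. Then

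$$
\mathbb E\mu_k^2\le K^2\sum_lc_l^2. \tag{S9}
$$

Indeed, $(\mu_l)$ is a martingale. Since $y_l$ takes two values, conditionally on $y_1,\dots,y_{l-1}$ we have

$$
\mathbb E(\mu_l-\mu_{l-1})^2=\frac{\operatorname{Cov}(\xi,y_l)^2}{\operatorname{Var}y_l}=\frac{c_l^2(\operatorname{Var}\xi)^2}{1-c_l^2\mu_{l-1}^2}\le K^2c_l^2,
$$

with the increment equal to zero if $\operatorname{Var}y_l=0$.

Let $b_\ell$ be the mean square of the posterior mean of $\sigma_o$, given the tree and the labels at depth $\ell$. Now observe the labels at depth $\ell+1$. For a child $v$ of the root, let $X_v$ be the posterior mean of $\sigma_v$ given the observations in its subtree. It is sufficient for $\sigma_v$, and $\mathbb EX_v^2=b_\ell$. By symmetry under flipping all labels, $|X_v|$ is independent of $\sigma_v$. Given $|X_v|$ and $\sigma_v$, the sign of $X_v$ has mean $|X_v|\sigma_v$, where the sign of zero is a fair coin.

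Consider one trait $e$ at the root. The posterior mean $X_e$ of $\sigma_o$, given only the observations below $e$, equals the posterior mean of $\zeta$. Condition on the values $c_v=|X_v|$. Each posterior of $\zeta$ is its prior tilted by a product of factors $1\pm c_v\zeta$, and this product is log-concave. By Lemma S7, (S9) applies with $\xi=\zeta$ and $K=\kappa$. So a trait of size $r$ has $\mathbb EX_e^2\le\kappa^2(r-1)b_\ell$.

The variables $X_e$ of the different traits at the root are independent given $\sigma_o$, and they have the same sufficiency and symmetry properties. Apply (S9) with $\xi=\sigma_o$, $K=1$ and $c_e=|X_e|$, and average over the traits. This gives

$$
b_{\ell+1}\le\sum_r\alpha rp_r\,\kappa^2(r-1)\,b_\ell=\frac{\alpha}{\alpha_{\rm KS}}\,b_\ell .
$$

Hence $b_\ell\to0$ for $\alpha<\alpha_{\rm KS}$. ∎

## S5 Proofs of Section 4

### S5.1 Proof of Theorem 3

*Honesty.* By Theorem 1 and a union bound, $\mathbb P(u\notin\mathcal U)\le\sum_h2k_h/t_h\le\delta/2$. By Chebyshev's inequality, $\mathbb P(|N'-u|>\sqrt{2u/\delta})\le\delta/2$. So $\mathbb P(N'\in I_n)\ge1-\delta$.

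*Length.* Suppose that some fixed pilot returns, with probability tending to one, a set $J$ with $\rho(J)\ge c$. Apply Theorem 2 to its hold-out sample, conditionally on the partition and on $J$. This gives $\sup_{z\in\mathcal U}|z-u|=O_P(\sqrt\lambda)$. Since $|N'-u|=O_P(\sqrt\lambda)$, (5) follows.

For unbalanced partitions, Proposition S1 provides such a pilot. For balanced partitions with $\alpha>\alpha_c$, choose a rational $\varepsilon$ with $(1-\varepsilon)\alpha>\alpha_c$. Lemma S3, applied to the training sample, and (S6) then provide one.

*The constant $\alpha_c$.* It depends only on $d$ and $G$ by Lemma S3, and $\alpha_c\le\alpha_{\rm KS}$ by Lemma S5. A subject in the tree has on average $\alpha\sum_rr(r-1)p_r=\alpha\mathbb E\bar\vartheta^2$ children. If this is less than one, the tree is almost surely finite and hence non-reconstructible. By Lemma S6, $\alpha_c\ge1/\mathbb E\bar\vartheta^2>0$.

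*Impossibility.* Let $\alpha<\alpha'<\alpha_c$. Along some subsequence, $\mathcal D_n(\alpha'n)=o(n)$. By Lemma S2 with $\mathcal R=\emptyset$, the hypothesis of Lemma S4 holds along it. Let $E_n$ be the event that $I_n'$ is bounded. Since $\mathbb Q$ is a one-group model, Proposition 1(ii) gives $\mathbb Q(E_n)\le\delta$. This also holds for binary traits, because the presence indicators under $\mathbb Q$ follow a one-group binary model. Lemma S4 now gives (6). ∎

### S5.2 Proof of Theorem 4

The general bounds were obtained in Section S5.1. For $d=2$ and gamma $G$, Lemmas S6 and S8 give $\alpha_c\ge\alpha_{\rm KS}=2(2a+1)b^2/a$, so equality holds. For $\alpha<\alpha_{\rm KS}$, they also verify the hypothesis of Lemma S4 along the full sequence. Hence (6) holds with $\limsup$. ∎
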